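# Exact low-brightness entanglement cost of two-telescope interferometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the minimax risk for the correlation of weak thermal light at two distant sites depends on their shared entanglement. Local operations and classical communication are free. Let $a$ be the known occupation per mode, $n$ the mean number of received photons, $E$ the number of ebits, and $L=\log_2(1/a)$.

Suppose that $a\to0$, $n\to\infty$ and $\log n=o(L)$. If $E/L\to\infty$, the minimax squared error for the real part of the visibility is asymptotic to $1/n+\pi^2L^2/(4E^2)$. The minimax relative risk for the quartic intensity correlation is asymptotic to half of this. Thus the shot-noise limit is reached exactly when $E/(\sqrt n\,L)\to\infty$. If $E/L$ has a finite noninteger limit, the quartic risk tends to the value of a polynomial decision problem whose degree is the integer part of that limit. The converse continues the partially transposed source, a squeezed thermal state, to complex parameter values. The attaining protocol passes one photon repeatedly between the sites.

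For $a\to0$ and $n\to\infty$ we also find the exact visibility risk under one-way classical communication. There the shot-noise limit costs asymptotically $L/2$ ebits per photon.

**Keywords.** Gaussian quantum states; stellar interferometry; entanglement cost; minimax estimation; partial transposition.
**MSC 2020.** 62C20, 81P45, 81P50.

## 1 Introduction

Two telescopes observing a faint source receive a thermal state of two modes. Its correlations

$$\langle b_1^\dagger b_2\rangle=ag,\qquad F=\langle b_1^\dagger b_2^\dagger b_2b_1\rangle=a^2(1+|g|^2)$$

are set by the occupation $a$ and the complex visibility $g$. When the beams can be combined, $N$ copies determine $g$ with squared error of order $(Na)^{-1}$. When the sites exchange only classical messages, the best order is $(Na^2)^{-1}$ [16].

The second scale also governs the quartic energy of one mode with unknown squeezing, whose exact minimax law was found by Schubr [14]. The two problems are linked: partial transposition turns the two-telescope state into a pair of states from that model.

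Shared entanglement removes the gap between the two scales [8], and time-bin compression does so with order $L=\log_2(1/a)$ ebits per photon [10]. We ask how much entanglement is necessary, and what accuracy a smaller supply allows.

When the mean photon number $n=2Na$ grows more slowly than every power of $1/a$, and the number of ebits satisfies $E/L\to\infty$, the minimax squared error for $\operatorname{Re}g$ is asymptotic to

$$\frac1n+\frac{\pi^2L^2}{4E^2}. \tag{1}$$

Full efficiency therefore needs only slightly more than $\sqrt n\,L$ ebits, and no amount of interaction lowers this threshold. With one-way messages the threshold is $nL/2$.

The reason for (1) is that entanglement buys polynomial degree. The partially transposed source stays close to unit trace norm far outside the physical range $|g|\le1$. This forces every outcome probability to be nearly a polynomial in $g$ of degree $2E/L$. In the other direction, moving one photon between the sites costs about $L$ ebits and raises the available degree by two.

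**Relation to earlier work.** From [14] we take the squeezed thermal family, the scale $Na^2$, the use of a collective observable of the form $Q^\dagger Q$, and the Bayes equalizer method for relative loss. Tsang [16] used partial transposition to bound the information available without entanglement.

Khabiboulline, Borregaard, De Greve and Lukin [10] supported their logarithmic cost per photon by a state-merging bound. That bound concerns transfer of the state, which estimation does not require. Zhang and Jennewein [19] optimize ancillas for a single copy under a superselection rule. Stas et al. [15] demonstrate memory-assisted interferometry experimentally.

The closest work in spirit is the recent preprint [4], on quadratic savings from classical feedback in distributed quantum readout. Its full text was not available to us. We therefore do not compare theorems, and we claim no priority for the general principle of such a saving. We put forward as new the converse for arbitrary interaction, including its factor $L$, and the exact laws in Theorems 2.1, 2.2 and 2.4.

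Several methods are borrowed. The protocol is a distributed form [3] of amplitude estimation [2], and Lemma 5.1 is a vector-valued version of quantum signal processing [7, 9]. Deriving low polynomial degree from a trace-norm bound follows the strategy of Razborov [13], with the negativity [18] as the norm. The constant $\pi^2$ comes from extremal problems of Fejér [5] and Bohman [1]. The statistical converses use the Bayesian proof of the convolution theorem [17] and the van Trees inequality [6].

## 2 Experiment and main results

Let $\varrho_g$ be the centered two-mode Gaussian state with

$$\langle b_i^\dagger b_i\rangle=a,\qquad \langle b_1^\dagger b_2\rangle=ag,\qquad \langle b_ib_j\rangle=0,\qquad |g|\le1 .$$

The occupation $a\in(0,1/10]$ is known. Site $i$ holds the modes $b_{i1},\dots,b_{iN}$ of $N$ independent copies. Put

$$n=2Na,\qquad L=\log_2(1/a),\qquad \lambda=Na^2 .$$

A *protocol with $E$ ebits* starts with a maximally entangled state of Schmidt rank at most $2^E$. The sites perform arbitrary local operations, collectively on all copies, and exchange any finite number of finite classical messages. One site then produces a real decision $Y$, which may be biased. Define

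$$R_V=\inf\sup_{|g|\le1}\mathbb E_g(Y-\operatorname{Re}g)^2,\qquad R_F=\inf\sup_{|g|\le1}\mathbb E_g\Big(\frac YF-1\Big)^2,$$

with infima over protocols with $E$ ebits. Define $R_V^{\to}$ like $R_V$, but with messages only from site 1 to site 2, which decides. A local phase shift converts any other quadrature of $g$ into $\operatorname{Re}g$.

The first two theorems concern sequences with

$$a\to0,\qquad n\to\infty,\qquad \log n=o(L). \tag{2}$$

Along them, $\log_2N\sim\log_2(1/\lambda)\sim L$.

**Theorem 2.1 (Exact high-information risk).** *Under* (2), *if $E/L\to\infty$, then*

$$R_V\sim\frac1n+\frac{\pi^2L^2}{4E^2},\qquad R_F\sim\frac12\Big(\frac1n+\frac{\pi^2L^2}{4E^2}\Big).$$

A *polynomial experiment of degree $k$* is a finite family $p_1,\dots,p_J$ of polynomials of degree at most $k$ that are nonnegative on $[0,1]$ and sum to one. Let

$$r_k=\inf\max_{0\le x\le1}\sum_yp_y(x)\Big(\frac{d_y}{1+x}-1\Big)^2,$$

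where the infimum runs over these experiments and over real decisions $d_y$.

**Theorem 2.2 (Exact critical risk).** *Under* (2), *suppose that $E/L\to\kappa\in[0,\infty)$ and that $\kappa$ is not a positive integer. Then $R_F\to r_{\lfloor\kappa\rfloor}$. The first two values are $r_0=1/9$, the risk without data, and $r_1=(3-2\sqrt2)^2$.*

**Theorem 2.3 (Finite-sample cost).** *There are absolute constants $c,C>0$ such that the following hold for $0<\delta\le c$ and $R\in\{R_V,R_F\}$.*

1. *If $n\ge C\delta^{-2}$ and $E\ge C\delta^{-1}\log_2\frac1{a\delta}$, then $R\le\delta^2$.*
2. *If $R\le\delta^2$, then $n\ge c\delta^{-2}$ and $E\ge c\delta^{-1}\log_2\frac{c}{\delta Na^2}$.*

In particular, fix $\epsilon>0$, let $a$ be small and $\delta\ge a^{1-\epsilon}$, and let $n$ be a large constant times $\delta^{-2}$. The entanglement needed for accuracy $\delta$ then has order $L/\delta$.

**Theorem 2.4 (Exact one-way risk).** *If $a\to0$, $n\to\infty$ and $2E/(nL)\to\beta\in[0,\infty]$, then*

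$$nR_V^{\to}\longrightarrow\frac12\Big(1+\frac1{\min\{\beta,1\}}\Big),$$

*where the limit is infinite for $\beta=0$.*

### 2.1 The attaining procedure

Define $K_i=\sum_rb_{ir}^\dagger b_{ir}$ and $Q=\sum_rb_{2r}^\dagger b_{1r}$, and put

$$X_F=\frac{Q^\dagger Q}{K_1(K_2+1)},\qquad X_V=\frac12\Big(1+\frac{Q+Q^\dagger}{K_1+K_2}\Big). \tag{3}$$

Each numerator commutes with its denominator, and a quotient is zero where its denominator vanishes. Section 5 shows that these observables have spectrum in $[0,1]$ and concentrate at $|g|^2$ and $(1+\operatorname{Re}g)/2$.

For a polynomial experiment $(p_y)$, the sites measure the POVM $(p_y(X))$. They extract one photon, in a superposition of all arrival times, and teleport it back and forth. At each visit a site coherently tests whether that photon is in the symmetric subspace with the photons held locally. This describes the measurement of $X_F$. For $X_V$, the direction of travel is also kept in superposition.

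## 3 A polynomial decision problem

**Lemma 3.1 (The first two values).** *$r_0=1/9$ and $r_1=(3-2\sqrt2)^2$.*

*Proof.* Without data, the best decision for a target in $[1,2]$ is $4/3$, with risk $1/9$.

An experiment of degree one satisfies $p_y(x)=(1-x)p_y(0)+xp_y(1)$, so it is a randomization of one Bernoulli$(x)$ variable. Put $s=3-2\sqrt2$. Decide $1+s$ after a zero and $2-2s$ after a one. Since $s^2=6s-1$,

$$(1-x)(s-x)^2+x(1-2s-x)^2=s^2(1+x)^2 .$$

The relative risk is thus constantly $s^2$. For the prior proportional to $(1+x)^2x^{u-1}(1-x)^{2u-1}$, with $u=s/(1-3s)$, the Bayes decision after outcome $j$ is $1+(u+j)/(3u+1)$. This is the same rule, which is therefore minimax. □

For large degree we use the Fejér–Korovkin kernel.

**Lemma 3.2.** *Let $k\ge1$, $\phi=\pi/(k+2)$ and $\xi=2x-1$. There is a polynomial experiment of degree $k$ with $k+3$ outcomes, and a decision $\hat\xi\in[-1,1]$, such that uniformly in $x$*

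$$\mathbb E_x\hat\xi=\xi\cos\phi,\qquad \mathbb E_x(\hat\xi-\xi)^2=(1-\xi^2)\phi^2+O(\phi^3).$$

*Proof.* The kernel

$$\mathsf K(\omega)=\frac2{k+2}\Big|\sum_{j=0}^k\sin((j+1)\phi)\,e^{ij\omega}\Big|^2$$

has Fourier coefficients $\rho_0=1$, $\rho_1=\cos\phi$ and $\rho_2=1-2\frac{k+1}{k+2}\sin^2\phi$. Write $\xi=\cos\omega$, $J=k+3$ and $\omega_y=2\pi y/J$. Set

$$p_y=\frac{\mathsf K(\omega_y-\omega)+\mathsf K(\omega_y+\omega)}{2J},\qquad \hat\xi=\cos\omega_y .$$

Each $p_y$ is even in $\omega$, hence a polynomial in $x$ of degree at most $k$. Summing over the grid gives $\sum_yp_y\cos j\omega_y=\rho_j\cos j\omega$ for $j=0,1,2$. The mean is as stated, and the squared error is $(1-\rho_2)/2+(\rho_2-2\rho_1+1)\xi^2$. Expanding in $\phi$ finishes the proof. □

## 4 The partially transposed experiment

All lower bounds use only real visibilities. Let $\Gamma$ denote transposition at site 2 in the Fock basis.

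### 4.1 Continuation beyond unit visibility

Put $c=ag$ and

$$\Delta=(1+a)^2-c^2,\qquad q=\frac{a(1+a)-c^2}\Delta,\qquad z=\frac c\Delta .$$

For real $g$, the Bargmann kernel of $\varrho_g$ is

$$\Delta^{-1}\exp\big[q(\bar\alpha_1\beta_1+\bar\alpha_2\beta_2)+z(\bar\alpha_1\beta_2+\bar\alpha_2\beta_1)\big].$$

Partial transposition exchanges $\bar\alpha_2$ and $\beta_2$. Hence $\varrho_g^\Gamma=\Omega_g$, where

$$\Omega_g=\Delta^{-1}\,e^{zb_1^\dagger b_2^\dagger}\;q^{\,b_1^\dagger b_1+b_2^\dagger b_2}\;e^{zb_1b_2}. \tag{4}$$

In the modes $(b_1\pm b_2)/\sqrt2$, this is a product of two states from [14], with occupation $a$ and anomalous covariances $\pm c$. They remain physical up to $g^2=1+1/a$. We use (4) to define $\Omega_g$ for complex $g$ as well.

**Lemma 4.1.** *For complex $g$ with $|g|\le1/(4a)$, we have $\|\Omega_g\|_1\le\exp(8a^2|g|^2)$.*

*Proof.* Let $u=|c|^2\le1/16$. Then $|\Delta|(1-|q|)\ge1+a-2u>|c|$, so $|q|+|z|<1$. Split the middle factor of (4) into two square roots. Apart from $\Delta^{-1}$, each resulting half has squared Hilbert–Schmidt norm

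$$\sum_{j,l,m\ge0}|q|^{j+l}|z|^{2m}\binom{j+m}m\binom{l+m}m=\frac1{(1-|q|)^2-|z|^2}.$$

Hölder's inequality gives

$$\|\Omega_g\|_1\le\frac{(1+a)^2+u}{(1+a-2u)^2-u}\le\frac{1+u}{1-5u}\le e^{8u}.\qquad\square$$

### 4.2 A uniform polynomial approximation

**Lemma 4.2 (Entanglement bounds the degree).** *Let $Y$ be the decision of a protocol with $E$ ebits. Let $\varphi$ be a measurable complex function with $|\varphi|\le1$, and let $m$ be an integer with $64\lambda\le m\le N$. There is a polynomial $P$ of degree less than $m$, real if $\varphi$ is real, such that*

$$\sup_{-1\le g\le1}|\mathbb E_g\varphi(Y)-P(g)|\le2^{E+1}\Big(\frac{44\lambda}m\Big)^{m/2}. \tag{5}$$

*Proof.* Let $\Phi$ be the shared entangled state, so that $\|\Phi^\Gamma\|_1\le2^E$. The effects of the protocol's POVM $M$ are sums of positive product operators. Thus $M^\Gamma$ is also a POVM, and $B=\int\varphi\,dM^\Gamma$ has norm at most one. For $-1\le g\le1$,

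$$\mathbb E_g\varphi(Y)=h(g),\qquad h(g):=\operatorname{Tr}\big[B\,(\Omega_g^{\otimes N}\otimes\Phi^\Gamma)\big].$$

By Lemma 4.1, $h$ is defined for complex $|g|\le1/(4a)$, where

$$|h(g)|\le2^Ee^{8\lambda|g|^2}.$$

Its finite Fock truncations are holomorphic, obey the same bound and converge pointwise. Hence $h$ is holomorphic in the open disc.

Take $\rho^2=m/(16\lambda)$, so that $2\le\rho\le1/(4a)$. Cauchy's estimate bounds the $j$th Taylor coefficient by $2^Ee^{m/2}\rho^{-j}$. The sum of these bounds over $j\ge m$ is at most $2^{E+1}(16e\lambda/m)^{m/2}$, and $16e<44$. □

The same proof covers every measurement with positive partial transpose, assisted by any state of logarithmic negativity at most $E$.

### 4.3 The critical lower bound

Assume the hypotheses of Theorem 2.2 and put $k=\lfloor\kappa\rfloor$. Project $Y/a^2$ to $[1,2]$ and round it to a fixed finite grid of mesh $\epsilon$. This raises the risk by at most $O(\epsilon)$.

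Apply Lemma 4.2 with $m=2k+2$ to the indicator of each grid value. The error in (5) is at most $2^{(\kappa-k-1+o(1))L}$, which tends to zero.

Now average the outcome laws at $g$ and $-g$. These parameters have the same target, so the maximum risk does not increase. Each averaged probability is uniformly close to a polynomial of degree at most $k$ in $x=g^2$. The polynomials are bounded on $[0,1]$, so along a subsequence they converge to a polynomial experiment of degree $k$. Letting $\epsilon\to0$ gives

$$\liminf R_F\ge r_k. \tag{6}$$

## 5 Uniform attainment with one travelling photon

### 5.1 Polynomial measurements from two projections

**Lemma 5.1.** *Let $(p_y)_{y\le J}$ be a polynomial experiment of degree $k$. There are a unit vector $v\in\mathbb R^J$ and matrices $O_j=I-2w_jw_j^{\mathsf T}$, with each $w_j$ a unit vector or zero, that have the following property.*

*Let $\Pi_0,\Pi_1$ be projections on a finite-dimensional space. To a state in the range of $\Pi_0$, attach a control register in state $v$. For $j=1,\dots,k$ apply*

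$$\Pi\otimes I+(I-\Pi)\otimes O_j, \tag{7}$$

*with $\Pi=\Pi_1$ for odd $j$ and $\Pi=\Pi_0$ for even $j$. Measuring the control then realizes the POVM $p_y(\Pi_0\Pi_1\Pi_0)$.*

*Proof.* By Jordan's lemma it suffices to treat one invariant plane, on which $\Pi_0\Pi_1\Pi_0$ has eigenvalue $c^2$. Write $c=\cos\theta$ and $s=\sin\theta$. The bases adapted to the two projections are related by the involution $\left(\begin{smallmatrix}c&s\\s&-c\end{smallmatrix}\right)$.

Let $A$ and $B$ be the control vectors that multiply the basis vectors inside and outside the current projection. Initially $(A,B)=(v,0)$, and one step acts by

$$(A,B)\longmapsto\big(cA+sB,\;O_j(sA-cB)\big). \tag{8}$$

This also covers one-dimensional blocks, where $cs=0$ and the missing basis vector has coefficient zero.

Call a pair $(A,B)$ of $\mathbb R^J$-valued homogeneous polynomials of degree $k$ in $(c,s)$ *admissible* if $A$ is even in $s$, $B$ is odd in $s$, and

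$$A\cdot A+B\cdot B=(c^2+s^2)^k .$$

We show that every admissible pair is reached in $k$ steps. For $k=0$ it has the form $(v,0)$. For $k\ge1$, write $A(1,i)=\mathbf a$ and $B(1,i)=i\mathbf b$. The vectors $\mathbf a$ and $\mathbf b$ are real and have equal length, so some $O=I-2ww^{\mathsf T}$ maps $\mathbf b$ to $\mathbf a$. Both $cA+sOB$ and $sA-cOB$ then vanish at $(1,\pm i)$, and so are divisible by $c^2+s^2$. The quotients form an admissible pair of degree $k-1$, which (8) maps to $(A,B)$.

Finally, $p_y(\cos^2\theta)$ is an even nonnegative trigonometric polynomial of degree at most $k$ in $2\theta$. By the Fejér–Riesz theorem it equals

$$\Big|\sum_{j=0}^kh_{yj}e^{i(2j-k)\theta}\Big|^2$$

with real $h_{yj}$. Let $A_y$ and $B_y$ be the real and imaginary parts of $\sum_jh_{yj}(c+is)^j(c-is)^{k-j}$. This pair is admissible, and outcome $y$ has probability $A_y^2+B_y^2=p_y(c^2)$. □

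### 5.2 The cost of a step

**Lemma 5.2.** *Let $(p_y)_{y\le J}$ be a polynomial experiment of degree $k\ge1$.*

1. *The POVM $p_y(X_F)$ can be measured with $k\log_2(NJ)$ ebits.*
2. *The outcome law of $p_y(X_V)$ can be produced, up to total variation $\mathbb P_g(K_1+K_2>N)$, with $(k/2+2)\log_2(N+1)+O(k\log 2J)$ ebits.*

*Proof of part 1.* The sites measure $K_1=n_1$ and $K_2=n_2$, which commute with $X_F$. If $n_1=0$, they sample from $p_y(0)$. Otherwise consider

$$V_1=n_1^{-1/2}\sum_rb_{1r}\otimes|r\rangle,\qquad V_2=(n_2+1)^{-1/2}\sum_rb_{2r}\otimes|r\rangle .$$

These are isometries on the sectors $(n_1,n_2)$ and $(n_1-1,n_2+1)$, respectively. Both map into the sector $(n_1-1,n_2)$ tensored with a message register $\mathbb C^N$.

Put $\Pi_0=V_1V_1^\dagger$ and $\Pi_1=V_2V_2^\dagger$. The first acts only on site 1 and the message, and the second only on site 2 and the message. Since $V_2^\dagger V_1=Q/\sqrt{n_1(n_2+1)}$, we have $V_1^\dagger\Pi_1V_1=X_F$.

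Site 1 applies $V_1$, and the sites run Lemma 5.1. Before each step they teleport the message and the control, whose joint dimension is $NJ$.

*Proof of part 2.* The source commutes with $K_1+K_2$, so we may condition on its value $m$. The sites add their counts, modulo $N+1$, to the two halves of $(N+1)^{-1/2}\sum_j|j,-j\rangle$. Measuring the halves reveals $m$ modulo $N+1$ and does not disturb a state of definite total. The case $m=0$ is trivial, and $m>N$ gives the stated error. Assume $1\le m\le N$.

Give site $i$ a register $M_i$ with basis $\emptyset,1,\dots,N$, and introduce a label $\ell\in\{1,2\}$. Let $|r;i\rangle$ be the vector with label $i$, value $r$ in $M_i$, and $\emptyset$ in the other register. Let $S$ exchange $|r;1\rangle$ and $|r;2\rangle$. Put

$$V=m^{-1/2}\sum_{i,r}b_{ir}\otimes|r;i\rangle,\qquad \Pi_0=VV^\dagger,\qquad \Pi_1=\frac{I+S}2 .$$

Then $V$ is an isometry and $V^\dagger\Pi_1V=X_V$. The label, the control and a bounded number of scratch qubits can be moved between the sites for $O(\log2J)$ ebits. Call this a *small move*.

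*Preparation and even steps.* Site 1 rotates the label by

$$|1\rangle\mapsto\sqrt{K_1/m}\,|1\rangle+\sqrt{1-K_1/m}\,|2\rangle .$$

Controlled on $\ell=i$, site $i$ then applies the local involution that exchanges $\psi\otimes|\emptyset\rangle$ with $\sum_rb_{ir}K_i^{-1/2}\psi\otimes|r\rangle$, for $\psi$ orthogonal to its vacuum. The combined unitary $W$ conserves the photon number, counting the registers, and satisfies $W(\psi\otimes|\emptyset,\emptyset,1\rangle)=V\psi$.

An even step therefore consists of $W^\dagger$, a coherent test for $|\emptyset,\emptyset,1\rangle$ that controls $O_j$, and $W$. It needs a bounded number of small moves.

*Odd steps.* Here (7) equals $S$ controlled on $w_jw_j^{\mathsf T}$. By small moves, both sites obtain coherent copies of this condition and of $\ell$. If the condition holds, site $\ell$ swaps $M_\ell$ into a blank transfer register. That register, of dimension $d=N+1$, must now go from site $\ell$ to the other site, with $\ell$ in superposition.

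One maximally entangled pair of rank $d$ suffices. Each site applies an instrument with $d^2$ outcomes, whose Kraus operators are controlled on its copy of $\ell$:

- As sender, it projects its transfer register and its half of the pair on the indicated Bell vector, and resets the register to blank.
- As receiver, it moves its half of the pair into its blank transfer register, with amplitude $1/d$ for every outcome.

The outcomes are announced. Each site, controlled on being the receiver, applies the teleportation correction for the other site's outcome. For every pair of outcomes, both values of $\ell$ give exact transfer with the same amplitude $d^{-2}$. The superposition is therefore preserved.

If the condition holds, the receiver swaps the content into its register $M_i$. The copies are then uncomputed, and the label is flipped under the same condition. There are at most $k/2+1$ odd steps, which gives the stated cost. □

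### 5.3 Fluctuations of the two observables

Write $\xi=2X-1$. For $X=X_V$ put $\xi_0=\operatorname{Re}g$ and $\gamma=1$. For $X=X_F$ put $\xi_0=2|g|^2-1$ and $\gamma=4$.

**Lemma 5.3.** *For $n$ above an absolute constant, uniformly in $|g|\le1$,*

$$n\,\mathbb E_g(\xi-\xi_0)^2\le\gamma(1-\xi_0^2)+O(a+n^{-1/5}).$$

*Proof.* Let $T_{ij}=\langle b_j^\dagger b_i\rangle$, so that $\|T\|\le2a$. For a Hermitian $2\times2$ matrix $H$, Wick's formula gives

$$\operatorname{Var}\sum_{r,i,j}H_{ij}b_{ir}^\dagger b_{jr}=N\operatorname{tr}[HTH(I+T)]\le(1+2a)N\operatorname{tr}H^2T. \tag{9}$$

The centered observable $W_V=Q+Q^\dagger-(\operatorname{Re}g)(K_1+K_2)$ thus satisfies

$$\mathbb EW_V^2\le(1+2a)\,n\,\big(1-(\operatorname{Re}g)^2\big).$$

Let a tilde denote centering. Each of $\tilde Q,\tilde Q^\dagger,\tilde K_1,\tilde K_2$ is a sum of $N$ independent centered terms. Their one-copy mixed moments of orders two to four are polynomials in the entries of $T$ without constant term, hence are $O(a)$. Any product of four of these sums therefore has expectation $O(N^2a^2+Na)=O(n^2)$.

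The observable $X_F$ is invariant under local phase shifts, so for it we may take $g\ge0$. With $x=g^2$,

$$W_F:=Q^\dagger Q-xK_1(K_2+1)=\tfrac12ng\,W_V+\tilde Q^\dagger\tilde Q-x\tilde K_1\tilde K_2-xK_1 .$$

The last three terms have root mean square $O(n)$.

Now $\xi-\xi_0$ equals $W_V/(K_1+K_2)$ in the first case and $2W_F/[K_1(K_2+1)]$ in the second. Put $\epsilon=n^{-1/5}$. By the fourth-moment bound, the denominators are at least $(1-\epsilon)n$ and $(1-\epsilon)^2n^2/4$, respectively, except with probability $O(\epsilon^{-4}n^{-2})=O(n^{-6/5})$. On the exceptional event use $|\xi-\xi_0|\le2$. The leading terms are $(1-\xi_0^2)/n$ and $16x(1-x)/n=4(1-\xi_0^2)/n$, as claimed. □

### 5.4 The upper bounds

For Theorem 2.2, fix a polynomial experiment of degree $k=\lfloor\kappa\rfloor$ with decisions $d_y$. If $k=0$, it needs no entanglement. Otherwise $k<\kappa$, and its cost $k\log_2(NJ)\sim kL$ is eventually below $E$. Lemma 5.3 gives $\mathbb E_gp_y(X_F)\to p_y(|g|^2)$ uniformly. Deciding $a^2d_y$ shows that $\limsup R_F\le r_k$. Together with (6) and Lemma 3.1, this proves Theorem 2.2.

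Next use the experiment of Lemma 3.2. Its outcome has the law obtained by measuring $X$ and then sampling from $p_y$. Chebyshev's inequality gives $\mathbb P_g(K_1+K_2>N)=O(a^2/n)$. The cross term between $\hat\xi-\xi$ and $\xi-\xi_0$ is $O(\phi^2n^{-1/2})$, and $\mathbb E\xi^2=\xi_0^2+O(n^{-1/2})$. Hence

$$\mathbb E_g(\hat\xi-\xi_0)^2\le(1-\xi_0^2)\Big(\frac\gamma n+\phi^2\Big)+O\Big(\frac{a+n^{-1/5}}n+\phi^3+\frac{\phi^2}{\sqrt n}\Big). \tag{10}$$

For the visibility, decide $\hat\xi$. For $F$, decide $a^2(3+\hat\xi)/2$. The relative error is then $(\hat\xi-\xi_0)/(3+\xi_0)$, and $(1-\xi_0^2)/(3+\xi_0)^2\le1/8$.

Assume the hypotheses of Theorem 2.1 and fix $\epsilon\in(0,1)$. Take

$$k=\big\lfloor\min\{(1-\epsilon)2E/L,\;n\}\big\rfloor\ \text{ for }X_V,\qquad k=\big\lfloor\min\{(1-\epsilon)E/L,\;n\}\big\rfloor\ \text{ for }X_F .$$

Since $\log k=o(L)$, the costs in Lemma 5.2 are eventually at most $E$. Equation (10), followed by $\epsilon\to0$, gives both upper bounds of Theorem 2.1.

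For part 1 of Theorem 2.3, note that (10) is $O(n^{-1}+k^{-2})$. Discard copies until $n$ is a sufficiently large constant times $\delta^{-2}$, and take $k$ to be a sufficiently large constant times $\delta^{-1}$. The cost is $O(k\log(Nk))=O(\delta^{-1}\log\frac1{a\delta})$.

## 6 Finite-sample and high-information converses

For real $g$, the modes $(b_1\pm b_2)/\sqrt2$ are independent and thermal, with means $a(1\pm g)$. These states commute for different $g$. Every decision is therefore a randomization of the two total counts in those modes. The Fisher information of the counts is at most $n/(1-g^2)$.

### 6.1 The finite-sample bound

Suppose $R\le\delta^2$, and take a protocol with risk at most $2\delta^2$. Put $g_0=1/2$ and $g_1=g_0+12\delta\le3/4$. The targets $g$ and $F/a^2$ each change by at least $12\delta$ between these points. Thresholding the decision and applying Chebyshev's inequality gives a test whose acceptance probability $h$ satisfies

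$$h(g_1)-h(g_0)\ge\tfrac12. \tag{11}$$

The information bound gives $|h'|\le\sqrt n$ on $[g_0,g_1]$. Thus $n\ge(24\delta)^{-2}$.

Let $m=\lfloor1/(100\delta)\rfloor$. For small $\delta$ we have $10\le m\le N$. Suppose $h$ were within $1/10$ of a polynomial $P$ of degree less than $m$ on $[-1,1]$. Bernstein's inequality, applied to $P-1/2$, would give

$$|P'(g)|\le\frac{0.6\,m}{\sqrt{1-g^2}}\le m\qquad(g_0\le g\le g_1).$$

The left side of (11) would then be at most $12\delta m+1/5<1/2$, a contradiction.

By Lemma 4.2, either $m<64\lambda$ or the right side of (5) exceeds $1/10$. In both cases

$$E\ge\frac m2\log_2\frac m{88\lambda}.$$

This completes Theorem 2.3.

### 6.2 The two errors add

**Lemma 6.1** (Bohman [1]). *If the characteristic function of $Z$ vanishes outside $[-\kappa,\kappa]$, then $\mathbb EZ^2\ge\pi^2/\kappa^2$.*

*Proof.* Put $t=\kappa/(m+1)$. The law of $tZ$ modulo $2\pi$ has a density that is a nonnegative trigonometric polynomial of degree at most $m$. Fejér's inequality [5] bounds the first Fourier coefficient of such a law by $\cos\frac\pi{m+2}$. Hence

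$$1-\tfrac12t^2\,\mathbb EZ^2\le\mathbb E\cos tZ\le\cos\frac\pi{m+2}.$$

Let $m\to\infty$. □

Assume the hypotheses of Theorem 2.1. Fix $\epsilon>0$ and put

$$D=(2+\epsilon)E/L,\qquad \sigma^2=\frac1n+\frac{\pi^2}{D^2}.$$

Write $g=\sin\theta$. Give $\theta$ a fixed smooth prior density $w$, supported on a compact interval $I\subset(-\pi/2,\pi/2)$. We claim that any estimators $\hat\theta$ produced with $E$ ebits satisfy

$$\liminf\sigma^{-2}\,\mathbb E(\hat\theta-\theta)^2\ge1. \tag{12}$$

Pass to a subsequence that attains the lower limit, which we may assume finite. Along a further subsequence, the law of $(\hat\theta-\theta)/\sigma$ converges weakly to some $\mu$, and

$$\frac1{n\sigma^2}\to v,\qquad D\sigma\to\kappa\in[\pi,\infty],\qquad v+\frac{\pi^2}{\kappa^2}=1 .$$

*Photon noise gives a Gaussian factor.* Coupling each geometric count with a Poisson count replaces the two totals by independent Poisson variables of means $\frac n2(1\pm\sin\theta)$. The error in total variation is $O(\lambda)\to0$. Their sum is ancillary and is $n(1+o_P(1))$. Given the sum, the first count is binomial, with unit information per trial about $\theta$.

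By the Bernstein–von Mises theorem [17, Theorem 10.1], the posterior of $\theta$ is within $o_P(1)$ in total variation of $\mathcal N(\tilde\theta,1/n)$, where $\tilde\theta$ depends on the counts. Given the counts, $\hat\theta$ is independent of $\theta$. The law of $(\hat\theta-\theta)/\sigma$ is therefore within $o(1)$ of a convolution with $\mathcal N(0,1/(n\sigma^2))$. The other factors are tight, so $\mu=\mathcal N(0,v)*\nu$ for a probability law $\nu$.

*Limited entanglement bounds the spectrum.* Suppose $\kappa<\infty$. Then $D=O(\sqrt n)$, so Lemma 4.2 applies with $m=\lceil D\rceil$. Its error $\eta$ satisfies

$$\log_2\eta\le E+1-(1+\epsilon/2-o(1))E\longrightarrow-\infty .$$

For fixed $s$, the function $\theta\mapsto\mathbb E_\theta e^{is\hat\theta/\sigma}$ is thus within $\eta$ of a trigonometric polynomial of degree at most $D$. The coefficients of this polynomial are bounded by $1+\eta$. Integrating against $w(\theta)e^{-is\theta/\sigma}$ gives

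$$\big|\mathbb Ee^{is(\hat\theta-\theta)/\sigma}\big|\le\eta+(1+\eta)\sum_{|j|\le D}|\hat w(s/\sigma-j)| .$$

If $|s|>\kappa$, then $|s|/\sigma-D\to\infty$, and the rapid decay of $\hat w$ makes the right side tend to zero. So the characteristic function of $\mu$ vanishes outside $[-\kappa,\kappa]$. A Gaussian characteristic function has no zeros, so the same holds for $\nu$.

Lemma 6.1 now gives $\int t^2\,d\mu(t)\ge v+\pi^2/\kappa^2=1$. When $\kappa=\infty$, the Gaussian factor alone gives this bound. Fatou's lemma proves (12).

Finally, let $f(\theta)=\sin\theta$ for the visibility, and let $f(\theta)=1+\sin^2\theta$ for $F/a^2$. Choose $I$ on which $f'>0$, project the decision to $f(I)$, and let $\hat\theta$ be its preimage. The two losses are at least

$$(\inf\nolimits_If'^2)\,(\hat\theta-\theta)^2\qquad\text{and}\qquad\frac{\inf_If'^2}{\sup_If^2}\,(\hat\theta-\theta)^2 .$$

Shrink $I$ to $\theta=0$ in the first case and to $\sin^2\theta=1/3$ in the second. The coefficients tend to $1$ and $1/2$. Equation (12) and $\epsilon\to0$ complete Theorem 2.1.

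## 7 The one-way constant

Assume the hypotheses of Theorem 2.4, and put $\beta_*=\min\{\beta,1\}$.

### 7.1 Three constraints on a message

A one-way protocol defines a channel $\mathcal C$ from the modes of site 1 to the classical message and the half of the entangled state held at site 2. Its output is finite-dimensional and block diagonal, with blocks of size at most $2^E$.

Let $\tau$ be the thermal state of one site's $N$ modes, and put $q=a/(1+a)$. Then $\tau=\mathbb E|\alpha\rangle\langle\alpha|$, where the $\alpha_r$ are independent complex Gaussians of variance $a$. Define

$$\sigma_\alpha=\mathcal C(|\alpha\rangle\langle\alpha|),\qquad \sigma=\mathbb E\sigma_\alpha,\qquad Z_r=\mathbb E[\alpha_r\sigma_\alpha]=\mathcal C(b_{1r}\tau).$$

Restrict to the support of $\sigma$. Write $\sigma=\sum_is_i|i\rangle\langle i|$ and $m_{ij}=\sum_r|\langle j|Z_r|i\rangle|^2$.

**Lemma 7.1.** *With the last quotient read as $1/s_i$ when $s_i=s_j$,*

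$$\sum_{i,j}\frac{m_{ij}}{s_i}\le Na,\qquad \sum_{i,j}\frac{m_{ij}}{qs_j}\le Na,\qquad \sum_{i,j}m_{ij}\frac{\ln s_j-\ln s_i}{s_j-s_i}\le a(Na+E\ln2).$$

*Proof.* With $b=b_{1r}$, apply $\mathcal C$ to the positive block operators

$$\begin{pmatrix}\tau&\tau b^\dagger\\ b\tau&b\tau b^\dagger\end{pmatrix},\qquad\begin{pmatrix}\tau&\tau b\\ b^\dagger\tau&b^\dagger\tau b\end{pmatrix}.$$

Since $b\tau=q\tau b$, their Schur complements give

$$\operatorname{Tr}Z_r\sigma^{-1}Z_r^\dagger\le a,\qquad \operatorname{Tr}Z_r^\dagger\sigma^{-1}Z_r\le q^2(1+a)=qa .$$

Summing over $r$ proves the first two bounds.

Let $\chi$ be the Holevo information of the ensemble $(\sigma_\alpha)$, in nats. Given the classical message, the posterior density of $\alpha/\sqrt q$ is the Husimi function of a state. Its differential entropy is at least $N\ln(\pi e)$, by Lieb's solution of Wehrl's conjecture [12]. The message thus carries at most $N\ln(a/q)\le Na$ nats about $\alpha$. The quantum block adds at most $E\ln2$, so $\chi\le Na+E\ln2$.

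It remains to prove $\sum_r\|Z_r\|_\sigma^2\le a\chi$, where

$$\|H\|_\sigma^2=\sum_{i,j}|H_{ij}|^2\,\frac{\ln s_j-\ln s_i}{s_j-s_i}$$

is the Kubo–Mori form. This form is convex in $\sigma$ [11]. For traceless Hermitian $H$, the relative entropy is $D(\sigma+H\|\sigma)=\int_0^1(1-t)\|H\|_{\sigma+tH}^2\,dt$. The equiprobable ensemble $\sigma\pm H$ therefore has information at least $\frac12\|H\|_\sigma^2$.

Replace $\alpha_r$ by $\sqrt{a/2M}\sum_{l\le M}(\varepsilon_{rl}+i\varepsilon'_{rl})$, with independent signs. The information about all the signs is at least the sum of the informations about each sign. By symmetry, $H_r=\mathbb E[\varepsilon_{rl}\sigma_\alpha]$ and $H'_r=\mathbb E[\varepsilon'_{rl}\sigma_\alpha]$ do not depend on $l$, and $Z_r=\sqrt{aM/2}\,(H_r+iH'_r)$. For this ensemble,

$$\chi\ge\frac M2\sum_r\big(\|H_r\|_\sigma^2+\|H'_r\|_\sigma^2\big)=\frac1a\sum_r\|Z_r\|_\sigma^2 .$$

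Let $M\to\infty$. Both sides converge by the central limit theorem, because $\sigma_\alpha$ is a bounded continuous function with values in a fixed finite-dimensional space. □

### 7.2 The information bound

At $g=0$, site 2 holds $\sigma\otimes\tau$. The derivative in real $g$ is

$$\frac1a\sum_r\big(Z_r^\dagger\otimes b_{2r}\tau+Z_r\otimes\tau b_{2r}^\dagger\big).$$

The Fisher information $\mathcal I(0)$ of the decision is at most the quantum Fisher information. For a state with eigenvalues $p_u$, the latter is $2\sum_{u,v}|\dot\varrho_{uv}|^2/(p_u+p_v)$. Summing over the Fock indices gives

$$\mathcal I(0)\le\frac4{1+a}\sum_{i,j}\frac{m_{ij}}{s_i+qs_j}. \tag{13}$$

The pairs with $qs_j<s_i/L$ contribute at most $Na/L$ to this sum, by the second bound of Lemma 7.1.

For the other pairs, the logarithmic quotient is at least $\ln(1/(qL))/s_j$. The second and third bounds show that their sum of $m_{ij}/(qs_j)$ is at most $(\beta_*+o(1))Na$. Apply to them the inequality

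$$\frac1{s_i+qs_j}\le\frac{u^2}{s_i}+\frac{(1-u)^2}{qs_j},\qquad u=\frac{\beta_*}{1+\beta_*}.$$

With the first bound of Lemma 7.1, this gives, uniformly over one-way protocols,

$$\mathcal I(0)\le n\Big(\frac{2\beta_*}{1+\beta_*}+o(1)\Big). \tag{14}$$

Now let $0\le g_0\le n^{-1/4}$. For $g$ near $g_0$, start from the state with occupation $a(1-g_0)$ and visibility $(g-g_0)/(1-g_0)$. Displacing both modes by the same complex Gaussian of variance $ag_0$ produces $\varrho_g$. For fixed displacements, the composite procedure is again a one-way protocol. Fisher information is convex under mixing, so (14) holds for $\mathcal I(g_0)$ as well, uniformly in $g_0$.

The van Trees inequality [6], with a cosine-squared prior on $[0,n^{-1/4}]$, gives

$$R_V^{\to}\ge\frac1{\sup\mathcal I(g_0)+4\pi^2\sqrt n},$$

where the supremum is over protocols and $g_0$. This is the lower bound in Theorem 2.4.

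### 7.3 Attenuation attains the bound

Let $0<\eta<\eta'<\beta_*$. Site 1 attenuates its modes with transmissivity $\eta$ and tests whether at most $m=\lfloor\eta'Na\rfloor$ photons remain. The accepted subspace has dimension

$$\binom{N+m}m\le2^{m(L+O(1))}\le2^E$$

for all sufficiently late terms of the sequence, so it can be teleported. Site 2 measures $(Q+Q^\dagger)/(2\sqrt\eta\,Na)$ and projects the result to $[-1,1]$. If the test fails, it decides zero.

Without the test, this observable has mean $\operatorname{Re}g$. By (9), its variance is at most $(1+2a)(1+\eta)/(2\eta n)$. The fourth-moment bound shows that the test fails with probability $O(n^{-2})$. The loss is bounded, so the test increases the root mean squared error by $O(1/n)$. Letting $\eta\uparrow\beta_*$ completes Theorem 2.4.

## 8 Consequences and limits

Weak thermal light is separable, yet measuring its visibility efficiently at a distance requires entanglement. In the regime (2), the required amount is any unbounded multiple of $\sqrt n\,L$ with interaction, and it is asymptotically $nL/2$ with one-way messages. The logarithmic cost per photon in [10] therefore has the optimal order for one-way protocols and can be beaten by interactive ones. Splitting the copies and ebits between two quadratures extends the orders in Theorem 2.3 to the full complex visibility.

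The saving requires both sites to store their photons coherently and to interact repeatedly. We assume known occupation and ideal local operations, and we count entanglement in the worst case.

The sharp interactive constants are proved only under (2), and Theorem 2.2 leaves out the positive integer values of $\kappa$. At the shot-noise copy budget, the orders in Theorem 2.3 match for $\delta\ge a^{1-\epsilon}$. When $\delta$ is of order $a$ or smaller, its entanglement lower bound is vacuous, and we do not determine the interactive cost.
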